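\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}\def\QQ{\mathbb{Q}}\def\HH{\mathbb{H}}
\def\wh{\widehat}\def\wt{\widetilde}\def\eps{\varepsilon}\def\T{\top}
\def\bX{\mathbf{X}}\def\by{\mathbf{y}}\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}
\def\cV{\mathcal V}\def\cT{\mathcal T}\def\cL{\mathcal L}\def\cO{\mathcal O}
\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cA{\mathcal A}\def\cN{\mathcal N}
\def\1{\mathbf 1}\def\uv{\underline v}
\def\rank{{\rm rank}}\def\tr{{\rm tr}}\def\op{{\rm op}}\def\diag{{\rm diag}}\def\re{{\rm r_e}}

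\title{Minimum-Norm Interpolation Is Benign\\ Only in Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum-norm interpolator is known to tolerate label noise when the features are the sum of a few latent factors and noise of large effective rank. This paper proves the converse, with no assumption on the distribution of the features. Up to a universal constant, the variance of the interpolator is at least the value of the best latent decomposition of the features, measured by the number of factors and the effective rank of the normalized noise. After the features are rescaled, the bound is attained whenever the Gram matrix is not nearly singular. For classification with non-vanishing label noise, we show that an interpolating least squares classifier with stochastically bounded scores can approach the Bayes error only if there are $o(n)$ latent factors and the noise has effective rank much larger than $n$. As consequences, no fixed distribution allows benign overfitting at the rate $(\log n)^{-1-\eps}$, and the spectral lower bound known for Gaussian features holds for all invariant kernels. In general the spectrum is not the deciding quantity: we construct a consistent interpolator whose features have arbitrarily fast eigenvalue decay.
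\end{abstract}
{\em Keywords:} Benign overfitting, latent factor model, minimum-norm interpolation, high-dimensional classification, effective rank, distribution-free lower bound.

\section{Introduction}

We observe $n$ independent copies of a pair $(X,Y)$, collected in a data matrix $\bX$ and a label vector $\by$. The feature $X$ is high-dimensional, or infinite-dimensional as in kernel methods. When $\bX$ has rank $n$, the estimator $\wh\theta=\bX^+\by$ reproduces every training label, including the wrong ones, and yet it may predict well. This is called benign overfitting.

\citet{BW24} established it for classification with a Bayes error that does not vanish. They work in the model
\begin{equation}\label{model}
X=AZ+W,
\end{equation}
where $Z\in\RR^K$ is a Gaussian mixture and $W$ is independent sub-Gaussian noise. They prove that the hyperplane with direction $\wh\theta$ and a suitable intercept is consistent, and often minimax optimal. Apart from a logarithm and a condition on the strength of the signal, they require
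\begin{equation}\label{cond_BW}
K/n\to0,\qquad n/\re(\Sigma_W)\to0,\qquad\text{where }\re(\Sigma)=\tr(\Sigma)/\|\Sigma\|_\op .
\end{equation}
The model is postulated there as one concrete setting in which overfitting and optimal prediction coexist. We ask whether there is any other. Two observations motivate the question.

First, a structure like (\ref{model}) recurs throughout the positive results. It is explicit in factor regression \citep{BSW22} and in mixture models \citep{CL21,CGB21}. It is the split into leading and trailing directions in \citet{BLLT20}, \citet{Shamir22}, \citet{TB23} and \citet{BS24}, and related sufficient conditions have recently been found for other norms \citep{ALSS26,BS26}. \citet{BMR21} put forward the resulting decomposition into a simple and a spiky component as a general explanation of benign overfitting. It has been unclear whether this structure is necessary or merely convenient for the proofs.

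Second, the known necessary conditions either restrict the distribution or see only its dimension. When the whitened features have independent sub-Gaussian coordinates, \citet{BLLT20} show that the variance of $\wh\theta$, as long as it is small, has the order
\begin{equation}\label{BLLT}
\min_{k\ge0}\left\{\frac kn+\frac n{R_k}\right\},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},
\end{equation}
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\EE[XX^\T]$. Kernel features are far from independent. For them, inconsistency has been proved for particular families \citep{RZ19,Buchholz22,BBP23,HHLS23}, or predicted by treating the features as Gaussian \citep{Mallinar22}. The bound $n/(p+1-n)$ of \citet{Holz21} holds for essentially every distribution on $\RR^p$, but it says little when $p\gg n$. For the misclassification error, lower bounds have been obtained in specific models, such as Gaussian mixtures \citep{BLR26}.

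\subsection{Our contributions}

We show that a latent factor structure is necessary for every distribution of $X$. Section \ref{sec_background} defines an index $\tau_n$, which is (\ref{BLLT}) with an arbitrary subspace in place of the leading eigenspace and with the remainder normalized to unit length. It tends to zero exactly when $X$ has a representation (\ref{model}) whose normalized noise satisfies (\ref{cond_BW}), outside an event of vanishing probability.

Theorem \ref{thm_lower} in Section \ref{sec_main} states that $\tau_n$ bounds the variance of the interpolator from below, up to a universal constant and a term $1/n$. It holds at every sample size, needs no moment or independence condition, and extends to ridge estimators that nearly interpolate.

Theorem \ref{thm_class} is the converse of the consistency result of \citet{BW24}. Suppose the labels are noisy and the scores $X^\T\wh\theta$ are bounded in probability. If some intercept that preserves interpolation gives vanishing excess misclassification risk, then $\tau_n\to0$, and a hyperplane in the latent space is asymptotically optimal. This does not follow from Theorem \ref{thm_lower} by a routine argument, because a score can have the right sign without having a small variance.

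Section \ref{sec_sharp} gives the corresponding upper bound and, with it, a necessary and sufficient condition for harmless overfitting after rescaling. It then derives a universal logarithmic limit on the rate of benign overfitting and extends the lower bound (\ref{BLLT}) to invariant kernels. It ends with an example showing that (\ref{BLLT}) is not a lower bound in general. The main proofs are in Section \ref{sec_proofs}, and two algebraic lemmas are in Section \ref{sec_aux}.

\subsection{Notation}

Features take values in a real separable Hilbert space $\HH$, for instance $\RR^p$, with inner product $x^\T z$ and norm $\|x\|$. We write $P_F$ for the orthogonal projection onto a subspace $F$, and $P_F^\perp=\bI-P_F$. A matrix $M$ has singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, Frobenius norm $\|M\|_F$ and Moore--Penrose inverse $M^+$. We set $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, $[m]=\{1,\dots,m\}$ and
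\[
\nu(M)=\sum_k 1\wedge\sigma_k^2(M).
\]
The letters $c$ and $C$ denote positive universal constants unless stated otherwise. In asymptotic statements the distribution and all tuning parameters may depend on $n$.

\section{Background}\label{sec_background}

Let $\bG=\bX\bX^\T$ be the Gram matrix. For $\lambda\ge0$ we consider
\[
\wh\theta=\bX^\T(\bG+\lambda\bI)^+\by,\qquad x^\T\wh\theta=a(x)^\T\by,\qquad a(x)=(\bG+\lambda\bI)^+\bX x .
\]
The case $\lambda=0$ is the minimum-norm interpolator. With $X$ independent of the training data, define
\[
\cV_n=\EE\left[1\wedge\|a(X)\|^2\right],\qquad \cT_n=\frac1n\EE\left\|\bI-\bG(\bG+\lambda\bI)^+\right\|_F^2 .
\]
The first quantity measures how much label noise reaches a new prediction. Indeed, if ${\rm Var}(Y|X)\ge\sigma^2$, then conditioning on the features gives
\begin{equation}\label{risk_var}
\EE\big[(X^\T\wh\theta-f(X))^2\big]\ge\sigma^2\,\EE\|a(X)\|^2\ge\sigma^2\cV_n\qquad\text{for every function }f .
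\end{equation}
Because of the truncation, a lower bound on $\cV_n$ cannot be caused by rare, very large predictions. The second quantity is the mean squared training error on labels that are pure noise of unit variance. For $\lambda=0$ it equals $1-\EE[\rank(\bX)]/n$, so it is zero under interpolation.

A {\em latent decomposition} of $X$ consists of a subspace $\cL\subset\HH$ of finite dimension $K\ge0$ and a Borel set $B\subset\HH\setminus\cL$. Both are non-random. Let the columns of $A$ be an orthonormal basis of $\cL$. Then (\ref{model}) holds with $Z=A^\T X$ and $W=P_\cL^\perp X$. The normalized noise and its second moment are
\[
U=\1\{X\in B\}\frac{W}{\|W\|},\qquad \Sigma_U=\EE[UU^\T].
\]
The {\em value} of the decomposition is the expression in braces in
\begin{equation}\label{def_tau}
\tau_n=\inf_{\cL,B}\left\{\frac Kn+\PP\{X\notin B\}+n\,\tr(\Sigma_U^2)\right\}.
\end{equation}
Here $\tr(\Sigma_U^2)=\EE[(U^\T U')^2]$ for an independent copy $U'$ of $U$. If $\cL$ is the leading eigenspace of $\EE[XX^\T]$, $\|W\|$ is constant and $B$ has probability one, the value is $K/n+n/R_K$, as in (\ref{BLLT}).

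Taking $B=\emptyset$ shows that $\tau_n\le1$. It is also clear that $\tau_m\le\max\{m/n,n/m\}\,\tau_n$, and that $\tau_n$ for $X$ is at most $\tau_n$ for $X/s(X)$, for any positive function $s$. The next lemma connects $\tau_n$ with (\ref{cond_BW}).

\begin{lemma}\label{lem_re}
We have $\tau_n\to0$ if and only if there are latent decompositions with
\begin{equation}\label{cond_latent}
K/n\to0,\qquad \PP\{X\in B\}\to1,\qquad n/\re(\Sigma_U)\to0 .
\end{equation}
In that case, $\cL$ can be chosen to contain any one prescribed vector.
\end{lemma}
\begin{proof}
Since $\tr(\Sigma_U)=\PP\{X\in B\}$ and $\tr(\Sigma_U^2)\le\|\Sigma_U\|_\op$, (\ref{cond_latent}) implies $\tau_n\to0$.

For the converse, let $F\subset\cL^\perp$ be finite-dimensional. Replace $\cL$ by $\cL+F$, and remove from $B$ the points with $\|P_FU\|^2>1/2$. This lowers $\PP\{X\in B\}$ by at most $2\tr(P_F\Sigma_U)$, and the new second moment is at most $2P_F^\perp\Sigma_UP_F^\perp$. Start from a decomposition with value at most $\tau=\tau_n+1/n$, and let $F$ be spanned by the eigenvectors of $\Sigma_U$ with eigenvalue above $\tau^{1/3}/n$. Then $\dim F\le n\tau^{1/3}$ and $\tr(P_F\Sigma_U)\le\tau^{2/3}$, which gives (\ref{cond_latent}). A second application, with $\dim F\le1$, proves the last claim.
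\end{proof}

\section{Necessity of the latent structure}\label{sec_main}

\subsection{A lower bound for every distribution}

\begin{thm}\label{thm_lower}
There is a universal constant $C$ such that, for every distribution of $X$, every $n\ge1$ and every $\lambda\ge0$,
\[
\tau_n\le C\left(\cV_n+\cT_n+\frac1n\right).
\]
\end{thm}
\begin{proof} See Section \ref{sec_proof_lower}.\end{proof}

Combined with (\ref{risk_var}), the theorem shows that under interpolation the mean squared prediction error of $\wh\theta$ is at least $\sigma^2(c\,\tau_n-1/n)$. By Lemma \ref{lem_re}, consistency in regression therefore forces (\ref{cond_latent}).

\subsection{Consistent interpolating classifiers}

Now let $Y\in\{-1,1\}$ and $\pi(x)=\PP\{Y=1|X=x\}$, and let $R^*$ be the Bayes error. We study
\[
\wh g(x)={\rm sign}(x^\T\wh\theta+\wh\beta_0).
\]
The intercept $\wh\beta_0$ may use the training data, a hold-out sample, or the true distribution. We assume the following.
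\begin{itemize}
\item[(i)] $\cT_n\to0$.
\item[(ii)] $1/{\rm dist}(\pi(X),\{0,1/2,1\})=\cO_\PP(1)$.
\item[(iii)] $X^\T\wh\theta=\cO_\PP(1)$.
\item[(iv)] $\PP\{|\wh\beta_0|\le b\}\to1$ for some constant $b<1$.
\end{itemize}
These conditions describe the regime of \citet{BW24} without their model. Condition (i) holds if $\lambda=0$ and $\bX$ has rank $n$ with probability tending to one. Condition (ii) corresponds to their case of a separation of constant order. Condition (iii) holds there because the score approaches a linear function of $Z$. Condition (iv) says that $\wh g$ classifies the interpolated training data correctly with a positive margin. They show that, with the encoding $\{-1,1\}$, the optimal intercept has absolute value at most $|1-2\PP\{Y=1\}|$, so it satisfies (iv).

\begin{thm}\label{thm_class}
Assume {\rm(i)--(iv)}. If $\PP\{\wh g(X)\ne Y\}-R^*\to0$, then $\tau_n\to0$. More precisely, $X$ has latent decompositions $X=AZ+W$ that satisfy (\ref{cond_latent}), and there are non-random $\beta\in\RR^K$ and $\beta_0\in\RR$ with
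\[
\PP\{{\rm sign}(Z^\T\beta+\beta_0)\ne Y\}-R^*\to0 .
\]
\end{thm}
\begin{proof} See Section \ref{sec_proof_class}.\end{proof}

\begin{remark}
The theorem recovers the geometry of the postulated model: few factors, an optimal hyperplane in the latent space, and noise of large effective rank. It does not assert that $Z$ is Gaussian or that $W$ is independent of $Z$. It covers the hard-margin support vector machine only when that coincides with $\wh\theta$. The general maximum-margin case is left open.
\end{remark}

\subsection{Technical difficulties}

Small leave-one-out weights mean that the inverse Gram matrix is nearly diagonal. The link between a nearly diagonal inverse and a factor structure goes back to the image analysis of \citet{Guttman53}. In our setting it yields a low-dimensional subspace for the $n$ observed points only. The first difficulty is to pass to the population, in arbitrary dimension, with no moment bounds and no loss in the rate. Proposition \ref{prop_tree} below shows that the spectrum of $\EE[XX^\T]$ is no guide here. We use half of the sample to define a noise level $s(x)$. We then read off $\cL$ from a regularized scatter operator of $X/s(X)$, of the type introduced by \citet{Maronna76} and \citet{Tyler87}.

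The second difficulty is specific to classification. The central limit theorem rules out a variance that is spread over many small weights. It does not rule out a few moderate weights that are too weak to change the sign of the score. We show that if such weights are common, then arbitrarily large groups of correlated, wrongly labelled points occur with positive frequency. Inside a large enough group the classifier must err.

\section{Sharpness and consequences}\label{sec_sharp}

\subsection{A corresponding upper bound}

Given a latent decomposition, put $s(x)=\|P_\cL^\perp x\|$ for $x\in B$ and $s(x)=1$ otherwise. The rescaled feature $\wt X=X/s(X)$ has noise of unit length on $B$. Interpolating $Y_i$ on $\wt X_i$ is the same as interpolating the re-encoded labels $s(X_i)Y_i$ on $X_i$.

\begin{thm}\label{thm_upper}
Consider a latent decomposition with value at most $\tau$. For the features $\wt X$, every $\lambda\ge0$ and every $\gamma\in(0,1]$,
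\[
\cV_n\le\frac{54\,\tau}{\gamma}+\PP\left\{\lambda+\sigma_n^2(\wt\bX)<\gamma\right\},\qquad \cT_n\le4\lambda^2+12\,\tau .
\]
\end{thm}
\begin{proof} See Section \ref{sec_proof_upper}.\end{proof}

Thus Theorem \ref{thm_lower} is sharp up to a constant whenever $\sigma_n(\wt\bX)$ is bounded below. Without any such condition, the choice $\lambda=\gamma=\tau^{1/3}$ gives $\cV_n+\cT_n\le70\,\tau^{2/3}$ for $0<\tau\le1$. Together with Lemma \ref{lem_re} and Theorem \ref{thm_lower}, this proves the following characterization.

\begin{cor}\label{cor_iff}
For any sequence of feature distributions, the following are equivalent.
\begin{itemize}
\item[\rm(a)] There are positive functions $s$ and penalties $\lambda\ge0$ such that $\cV_n+\cT_n\to0$ for the features $X/s(X)$.
\item[\rm(b)] There are latent decompositions of $X$ that satisfy (\ref{cond_latent}).
\end{itemize}
\end{cor}

\begin{remark}
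Neither the rescaling nor the singular value can be dropped from Theorem \ref{thm_upper}. Unequal noise lengths reweight the observations, as noted by \citet{Shamir22}. For example, let $X=(1,Re_J)$, with $J$ uniform on $[n^3]$ and $\log R$ uniform on $[-n^2,0]$. Then $\tau_n\to0$. With probability tending to one, $a_j(X)=R_j^{-2}/(1+\sum_iR_i^{-2})$ and one weight is close to one, so $\cV_n\to1$ for $\lambda=0$. Next, let $X=e_J+\eps\xi$, with $J$ uniform on $[p]$, $p\asymp n^{3/2}$ and $\xi\sim N_p(0,\bI)$. Again $\tau_n\to0$ for small $\eps$, but some training points share the same $J$, and they make $\|a(X)\|$ of order $1/\eps$ as $\eps\to0$.
\end{remark}

\subsection{Consequences}

The first consequence concerns a fixed kernel on a fixed population.

\begin{cor}\label{cor_speed}
For every fixed distribution of $X$ and every sequence of penalties,
\[
\sum_{n\ge1}\frac{\cV_n+\cT_n}{n}=\infty .
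\]
In particular, no minimum-norm interpolator with $\cT_n=0$ has $\cV_n=\cO((\log n)^{-1-\eps})$ for some $\eps>0$.
\end{cor}

The exponent cannot be improved. For Gaussian features with $\lambda_k=1/(k\log^2(k+1))$, the expression (\ref{BLLT}) has order $1/\log n$.

The second consequence applies, for instance, to translation-invariant kernels on a torus and to inner product kernels on a sphere or a discrete cube, with uniform inputs. The dimension and the bandwidth are arbitrary. We set $n/R_k=\infty$ if $\lambda_{k+1}=0$.

\begin{cor}\label{cor_inv}
Suppose that the law of $X$ is invariant under a group of orthogonal maps and is carried by a single orbit. Then, for all $n\ge1$ and $\lambda\ge0$,
\[
1\wedge\min_{k\ge0}\left\{\frac kn+\frac n{R_k}\right\}\le C\left(\cV_n+\cT_n+\frac1n\right).
\]
\end{cor}

Without invariance, this spectral bound fails completely. For a fixed distribution with independent coordinates, (\ref{BLLT}) allows benign overfitting only if the eigenvalues are barely summable. In general they can be as small as we please.

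\begin{prop}\label{prop_tree}
Let $(\eps_k)$ be any positive sequence. There are a random element $\omega$ of a compact metric space and a bounded feature $X=X(\omega)$, neither depending on $n$, such that $\lambda_k\le\eps_k$ for all $k$ and, for $\lambda=0$, $\cT_n=0$ and $\cV_n\to0$. Moreover, $X^\T\wh\theta-\EE[Y|\omega]\to0$ in probability whenever $Y$ is bounded and $\EE[Y|\omega]$ is continuous.
\end{prop}

These three results are proved in Section \ref{sec_proof_cons}.

\section{Main proofs}\label{sec_proofs}

We use the following leave-one-out notation. For a finite sample and $\lambda>0$, put
\[
Q=(\bG+\lambda\bI)^{-1},\qquad q^i=Qe_i/Q_{ii},\qquad a_{ij}=-q^i_j\quad(j\ne i),\qquad r_i=(q^i)^\T\by .
\]
By Lemma \ref{lem_loo}, $(a_{ij})_{j\ne i}$ is the weight vector $a(X_i)$ of the fit without observation $i$, and $r_i$ is the residual of that fit at $(X_i,Y_i)$. We write $q^{i\setminus j}$ and $r_{i\setminus j}$ for the same objects after observation $j$ has been deleted, with a zero in position $j$ of $q^{i\setminus j}$. The properties of $\nu$ in Lemma \ref{lem_nu} are used throughout.

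\subsection{Proof of Theorem \ref{thm_lower}}\label{sec_proof_lower}

We prove a stronger statement, which is also needed for Theorem \ref{thm_class}. Note that $a_{ij}a_{ji}=Q_{ij}^2/(Q_{ii}Q_{jj})\ge0$.

\begin{prop}\label{prop_key}
For a sample of size $N$ and $\lambda>0$, let
\[
\eps=\frac1N\EE\min_{I\subset[N]}\Big\{N-|I|+\sum_{i,j\in I,\ i\ne j}a_{ij}a_{ji}\Big\}.
\]
Then $\tau_N\le C(\eps+\cT_N+1/N)$.
\end{prop}

To deduce the theorem for $\lambda>0$, take $N=n+1$ and $I=\{i:\sum_{j\ne i}a_{ij}^2<1\}$. Since $2a_{ij}a_{ji}\le a_{ij}^2+a_{ji}^2$, exchangeability gives $\eps\le\cV_n$. Interlacing of the eigenvalues of nested Gram matrices gives
\begin{equation}\label{interlace}
n\cT_n\le(n+1)\cT_{n+1}\le n\cT_n+1 ,
\end{equation}
and $\tau_n\le2\tau_{n+1}$. This proves the theorem for $\lambda>0$. The case $\lambda=0$ follows by bounded convergence as $\lambda\downarrow0$, because $\bX x$ lies in the range of $\bG$. \qed

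\medskip
The passage from the sample to the population rests on the next lemma.

\begin{lemma}\label{lem_pop}
Let $\xi$ be a bounded random vector, and let $\bG$ be the Gram matrix of $\ell\ge2$ independent copies of $\xi$. If $\EE\,\nu(\bG-\bI)\le\ell\delta$, then $\xi$ has a latent decomposition whose value at sample size $\ell$ is at most $C\delta$.
\end{lemma}
\begin{proof}
{\em The subspace.} Define $\Psi_0=\bI$ and
\begin{equation}\label{iteration}
\Psi_{r+1}=\bI+\frac{\ell}{16}\,\EE\left[\frac{\xi\xi^\T}{1+\xi^\T\Psi_r^{-1}\xi}\right].
\end{equation}
The map is order preserving and $\Psi_r-\bI$ has bounded trace. Hence the sequence increases and converges in trace norm to a fixed point $\Psi$. Put $d=(1+\xi^\T\Psi^{-1}\xi)^{-1/2}$ and $\zeta=d\,\Psi^{-1/2}\xi$. Then
\begin{equation}\label{zeta}
d^2+\|\zeta\|^2=1,\qquad \ell\,\EE[\zeta\zeta^\T]=16(\bI-\Psi^{-1}).
\end{equation}
Let $\cL$ be spanned by the eigenvectors of $\Psi$ with eigenvalue at least $2$. Its dimension $K$ is finite. Write $\zeta_\cL=P_\cL\zeta$.

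{\em Its dimension.} Consider $S=\sum_{i\le\ell}\zeta_{\cL,i}\zeta_{\cL,i}^\T$ as an operator on $\cL$. By (\ref{zeta}), all $K$ eigenvalues of $\EE S$ lie in $[8,16]$, and
\[
\EE\|S-\EE S\|_F^2\le\ell\,\EE\|\zeta_\cL\|^4\le\ell\,\EE\|\zeta_\cL\|^2\le16K .
\]
By the Hoffman--Wielandt inequality, the expected number of eigenvalues of $S$ below $2$ is at most $16K/36\le K/2$. The matrix with rows $\zeta_{\cL,i}$ arises from the matrix with rows $\xi_i$ by multiplying with a contraction on each side. So $\bG$ has at least as many eigenvalues in $[2,\infty)$ as $S$. Each contributes $1$ to $\nu(\bG-\bI)$, whence $K\le2\ell\delta$.

{\em The noise.} Let $W=P_\cL^\perp\xi$, $\chi=dW=\Psi^{1/2}P_\cL^\perp\zeta$ and $\Sigma=\EE[\chi\chi^\T]$. As $\Psi\preceq2\bI$ on $\cL^\perp$, we have $\|\chi\|^2\le2$ and $\ell\|\Sigma\|_\op\le16$. Define the $\ell\times\ell$ matrix
\[
R_{ij}=d_id_j\left(W_i^\T W_j-\1\{i=j\}\right).
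\]
Then $\EE\,\nu(R)\le\EE\,\nu(\bG-\bI)+K\le3\ell\delta$. We upgrade this to a bound on $\EE\,\tr(R^2)$.

Write $R=R_0+R_1$, where $R_0$ is the diagonal part. Its entries lie in $[-2,2]$, so $\tr(R_0^4)\le4\tr(R_0^2)$. Further, $\EE\,\tr(R_1^2)=\ell(\ell-1)\tr(\Sigma^2)$. Sorting closed walks of length four by their number of distinct indices gives, with $\chi'$ an independent copy of $\chi$,
\begin{align*}
\EE\,\tr(R_1^4)&\le\ell(\ell-1)\left\{\ell^2\tr(\Sigma^4)+2\ell\,\EE(\chi^\T\Sigma\chi)^2+\EE(\chi^\T\chi')^4\right\}\\
&\le(256+64+4)\,\EE\,\tr(R_1^2).
\end{align*}
Since $\tr(R^4)\le8\tr(R_0^4)+8\tr(R_1^4)$, we obtain $\EE\,\tr(R^4)\le C_1\EE\,\tr(R^2)$ with $C_1=2592$. Apply the inequality $x^2\le2C_1(1\wedge x^2)+x^4/(2C_1)$ to the eigenvalues of $R$. It yields $\EE\,\tr(R^2)\le4C_1\EE\,\nu(R)$, and therefore
\begin{equation}\label{second}
(\ell-1)\,\EE(\chi^\T\chi')^2+\EE\left[d^4(\|W\|^2-1)^2\right]\le C\delta .
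\end{equation}

{\em The set $B$.} Let $B=\{\|\zeta_\cL\|^2\le1/2,\ 1/2\le\|W\|^2\le2\}$. The first condition fails with probability at most $32K/\ell\le64\delta$. When it holds, (\ref{zeta}) and $\|P_\cL^\perp\zeta\|\le d\|W\|$ give $d^2(1+\|W\|^2)\ge1/2$. If the second condition then fails, we have $d^2\,|\|W\|^2-1|\ge1/6$. Hence $\PP\{\xi\notin B\}\le C\delta$ by (\ref{second}). On $B$ we have $\|\chi\|^2\ge1/6$. So $(U^\T U')^2\le36(\chi^\T\chi')^2$, and (\ref{second}) gives $\ell\,\tr(\Sigma_U^2)\le C\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_key}]
As $\tau_N\le1$, we may assume $N\ge4$. Let $D=\diag(Q_{ii}^{1/2})$ and $\Gamma=D(\bG+\lambda\bI)D$. The matrix $\Gamma^{-1}=D^{-1}QD^{-1}$ has unit diagonal, and its squared off-diagonal entries are $a_{ij}a_{ji}$. Erasing the rows and columns of $\Gamma^{-1}-\bI$ outside $I$ is a change of rank at most $2(N-|I|)$. Therefore
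\begin{equation}\label{Gamma}
\EE\,\nu(\Gamma-\bI)\le4\,\EE\,\nu(\Gamma^{-1}-\bI)\le8N\eps .
\end{equation}

The scaling $D$ depends on the whole sample. We replace it by a function of a single observation. Let $m=\lfloor N/2\rfloor$, let $\bX_0$ hold the first $m$ observations, and put
\[
s^2(x)=\lambda+\|x\|^2-x^\T\bX_0^\T(\bX_0\bX_0^\T+\lambda\bI)^{-1}\bX_0x\ \ge\ \lambda,\qquad w_i=\frac1{Q_{ii}\,s^2(X_i)}\quad(i>m).
\]
By Lemma \ref{lem_loo}(b), $w_i\in(0,1]$. With $J=[m+1]$, the Schur complement formula shows that $w_{m+1}$ is the last diagonal entry of $(\Gamma_{JJ})^{-1}$. The diagonal entries of this matrix are exchangeable, and so are the $w_i$. By Lemma \ref{lem_nu}(c) and (\ref{Gamma}),
\[
\EE(1-w_i)^2\le\frac{\EE\,\nu(\Gamma_{JJ}-\bI)}{m+1}\le16\eps .
\]
Let $\Omega=\diag(w_i)$, and let $\wt\bG$ be the Gram matrix of $X_i/s(X_i)$, $i>m$. Restricting $\Gamma$ and $D$ to these indices, we have
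\[
\wt\bG-\bI=\Omega^{1/2}(\Gamma-\bI)\Omega^{1/2}+(\Omega-\bI)-\lambda\Omega D^2 .
\]
Since $\EE\|\lambda D^2\|_F^2\le\EE\|\lambda Q\|_F^2=N\cT_N$, it follows that $\EE\,\nu(\wt\bG-\bI)\le CN(\eps+\cT_N)$.

Fix a realization of $\bX_0$ for which the conditional expectation obeys this bound. Now $s$ is non-random, and the remaining $\ell=N-m$ vectors are independent copies of $X/s(X)$. Let $\xi$ equal $X/s(X)$, except that $\xi=0$ when the norm exceeds a level that is passed with probability at most $1/N$. This adds at most $2$ to $\EE\,\nu(\wt\bG-\bI)$. Apply Lemma \ref{lem_pop}. On the resulting set $B$, the vector $\xi$ is a positive multiple of $X$, so we obtain a decomposition of $X$ with the same value. Finally, $\tau_N\le2\tau_\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_class}}\label{sec_proof_class}

We may assume $\lambda>0$, since a small enough positive penalty changes the score by $o_\PP(1)$ and $\cT_n$ by $o(1)$. Let $f_m$ be the score fitted to the first $m$ observations, let $g$ be the Bayes rule, and put $\delta=(1-b)/4$. The excess risk equals $\EE[|2\pi(X)-1|\1\{\wh g(X)\ne g(X)\}]$, so (ii) gives $\PP\{\wh g(X)\ne g(X)\}\to0$. By (iv), $1+g(X)f_n(X)\ge4\delta-o_\PP(1)$.

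For $\eta\in(0,1/2)$, call a feature $x$, or its index, {\em noisy} if $\eta\le\pi(x)\le1-\eta$. Let $\|u\|_\eta$ be the Euclidean norm of the noisy coordinates of $u$. Call $j$ {\em $c$-heavy} for $u$ if $j$ is noisy and $|u_j|\ge c\|u\|_\eta>0$. A vector has at most $c^{-2}$ such indices. In Steps 2--5, constants may depend on the fixed parameters but not on $n$.

\paragraph{Step 1: Nearby sample sizes.} Given the features, let $\by'$ be an independent copy of the labels. The noisy coordinates contribute to $a(X)^\T(\by-\by')$ a term with variance at least $4\eta\|a(X)\|_\eta^2$ and fourth moment at most $48\|a(X)\|_\eta^4$. The remaining term is independent and symmetric. By the Paley--Zygmund inequality, at every sample size $m$,
\begin{equation}\label{tight}
\PP\{\|a(X)\|_\eta>M\}\le48\eta^{-2}\,\PP\{|f_m(X)|\ge M\sqrt{\eta/2}\}.
\end{equation}
So $\|a(X)\|_\eta$ is tight whenever the score is.

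Consider a sample of size $n+1$. By tightness and exchangeability, $a_{12}\1\{X_2\text{ is noisy}\}\to0$ in probability. As $\eta$ is arbitrary, (ii) gives $a_{12}=o_\PP(1)$, and likewise $a_{21}=o_\PP(1)$. By (\ref{id2}), $r_{1\setminus2}-r_1=o_\PP(1)$, that is, $f_{n-1}(X)-f_n(X)=o_\PP(1)$. This argument can be repeated any fixed number of times. Hence there is a sequence $k_n\to\infty$, with $k_n\le n/2$, such that $\max_{k\le k_n}|f_{n-k}(X)-f_n(X)|=o_\PP(1)$.

Put $m=n-k_n$ and fix $\eta$. For every fixed $\ell\ge0$, at training size $m+\ell$,
\begin{equation}\label{hyp}
|f_{m+\ell}(X)|+\|a(X)\|_\eta=\cO_\PP(1),\qquad \PP\{1+g(X)f_{m+\ell}(X)\le2\delta\}\to0 .
\end{equation}

\paragraph{Step 2: Small weights are negligible.} At training size $m+1$, let $\Xi_t$ be the sum of $a_j(X)^2$ over the noisy $j$ with $|a_j(X)|<t$. We claim that for every $\eps>0$ there is $t\in(0,1)$ with
\begin{equation}\label{spread}
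\limsup_n\PP\{\Xi_t>\eps\}\le\eps .
\end{equation}
Let $S_1$ be the sum of $a_j(X)(Y_j-\EE[Y_j|X_j])$ over these $j$, and let $S_2=f_{m+1}(X)-S_1$. The conditional variance of $S_1$ is at most $\|a(X)\|_\eta^2$. So there is $M$, not depending on $t$, with $\PP\{|S_2|>M\}\le\eps$ for large $n$.

Condition on the features and on all other labels, which determine $S_2$. On $\{\Xi_t>\eps\}$, the sum $S_1$ has variance at least $2\eta\eps$, and its terms are bounded by $2t$. By the Berry--Esseen theorem, the conditional probability of $g(X)S_1\le-M-1$ is at least
\[
\Phi\left(-\frac{M+1}{\sqrt{2\eta\eps}}\right)-\frac{2t}{\sqrt{2\eta\eps}},
\]
where $\Phi$ is the standard normal distribution function. This is a positive constant when $t$ is small. If also $|S_2|\le M$, then $1+g(X)f_{m+1}(X)\le0$. Thus (\ref{hyp}) forces $\PP\{\Xi_t>\eps,\ |S_2|\le M\}\to0$, which proves (\ref{spread}).

\paragraph{Step 3: Large weights form a graph of bounded degree.} Fix $t\in(0,1)$ and $M\ge1$. Let $S$ be a labelled sample of size $m$, called the base. Write $x\sim z$ if $x$ and $z$ are noisy and, in the sample $S\cup\{x,z\}$,
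\[
|a_{xz}|\ge t,\qquad|a_{zx}|\ge t,\qquad\|q^x\|_\eta\le M,\qquad\|q^z\|_\eta\le M .
\]
This relation is symmetric. Put $\deg(x)=m\,\PP\{x\sim X'\mid S\}$, with $X'$ a new feature. We claim that
\begin{equation}\label{degree}
\EE[\deg(X)^2]\le C .
\end{equation}
In a sample of size $m+3$, count the ordered triples $(i,j,l)$ with $i\sim j$ and $i\sim l$, the base being the other $m$ observations. The expected count is at least $m\,\EE[\deg(X)^2]$. For such a triple, (\ref{id1}) gives $q^j=q^{j\setminus l}-a_{jl}q^{l\setminus j}$. Both vectors on the right have $\|\cdot\|_\eta\le M$, and $|q^{j\setminus l}_i|\ge t$. There are two cases.
\begin{itemize}
\item If $|a_{jl}|\le t/(2M)$, then $i$ is $t/(4M)$-heavy for $q^j$. Also, $l$ is $(t/M)$-heavy for $q^{i\setminus j}$, because $i\sim l$.
\item If $|a_{jl}|>t/(2M)$, then $l$ is $t/(3M^2)$-heavy for $q^j$. Also, $i$ is $(t/M)$-heavy for $q^{j\setminus l}$, because $i\sim j$.
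\end{itemize}
In either case, $j$ leaves boundedly many choices for a second index, and these two leave boundedly many choices for the third. So the count is at most $Cm$, which proves (\ref{degree}).

\paragraph{Step 4: Planting a group of wrong labels.} In this step and the next we show that
\begin{equation}\label{no_edges}
\EE[\deg(X)]\to0 .
\end{equation}
Suppose instead that $\EE[\deg(X)]\ge c_0>0$ along a subsequence, to which we restrict attention.

Call $z$ {\em regular} if $\deg(z)$, $|f_m(z)|$ and $\|a(z)\|_\eta$, all computed from $S$, are at most $L$. By (\ref{hyp}), (\ref{degree}) and the Cauchy--Schwarz inequality, we can fix $L$ so that $\EE[\deg(X)\1\{X\text{ is regular}\}]\ge c_0/2$. By symmetry of $\sim$, this expectation is also the mean of $\deg'(X)$, where
\[
\deg'(x)=m\,\PP\{x\sim X',\ X'\text{ is regular}\mid S\}\le\deg(x).
\]
By (\ref{degree}) and the Paley--Zygmund inequality, $\PP\{\deg'(X)\ge c_0/4\}\ge c_1>0$.

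On this event, consider the labelled points $(z,y)$ for which $z$ is regular, $z\sim x$ and $y=-g(z)$. Split them by the sign of $y\,a_{xz}$, and let $\cN(S,x)$ be the more probable part. Since $z$ is noisy, $\cN(S,x)$ has probability at least $c_2/m$, with $c_2=\eta c_0/8$.

Define a law $\QQ$ as follows. Draw $(S,x)$ conditionally on $\deg'(x)\ge c_0/4$. Then draw $(z_1,y_1),(z_2,y_2),\dots$ independently from the law of $(X,Y)$ conditioned on $\cN(S,x)$. Let $S_\ell$ consist of $S$ and the first $\ell$ of these points, which carry the indices $1,\dots,\ell$. The point $x$ is not included. Integrating out $x$, and using that $z_1$ is regular, we see that the law of $S_\ell$ under $\QQ$ has density at most
\begin{equation}\label{density}
c_1^{-1}(m/c_2)^\ell\,(L/m)=C_\ell\,m^{\ell-1}
\end{equation}
with respect to the law $\PP$ of $m+\ell$ independent observations.

We claim that for every fixed $\ell\ge1$, in the sample $S_\ell$,
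\begin{equation}\label{planted}
\|q^1\|_\eta+|r_1|\text{ is tight under }\QQ,\qquad \QQ\{y_1r_1\le\delta(1+1/\ell)\}\to0 .
\end{equation}
Observe that $y_1r_1=1+g(z_1)f(z_1)$, where $f$ is fitted to the other $m+\ell-1$ observations. For $\ell=1$ the density (\ref{density}) is bounded, so (\ref{planted}) follows from (\ref{hyp}).

Let $\ell\ge2$, assume the claim for $\ell-1$, and let $\eps>0$. Let $\cE$ be the event that, for all $j=2,\dots,\ell$,
\[
\max\left\{\|q^{1\setminus j}\|_\eta,\|q^{j\setminus1}\|_\eta,|r_{1\setminus j}|,|r_{j\setminus1}|\right\}\le M',\qquad y_1r_{1\setminus j}>\delta\left(1+\frac1{\ell-1}\right).
\]
The planted points are exchangeable, so we can fix $M'\ge1$ with $\QQ(\cE)\ge1-\eps$ for large $n$. Put $t'=\delta/(\ell^2M')$. If $\cE$ holds and $|a_{1j}|\le t'$ for some $j\in\{2,\dots,\ell\}$, then (\ref{id1}) gives
\[
\|q^1\|_\eta+|r_1|\le4M',\qquad y_1r_1>\delta(1+1/\ell).
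\]
If $\cE$ holds and there is no such $j$, then (\ref{id1}) implies the event $\cF$ that all of $2,\dots,\ell$ are $c$-heavy for $q^1$, where $c=t'/(2M')$.

Let $\cA$ be any event that is invariant under permutations of the $m+\ell-1$ observations other than $1$. These observations form at least $m^{\ell-1}$ ordered $(\ell-1)$-tuples, and at most $c^{-2(\ell-1)}$ of them consist of $c$-heavy indices. By (\ref{density}) and exchangeability under $\PP$,
\[
\QQ(\cA\cap\cF)\le C_\ell\,m^{\ell-1}\,\PP(\cA\cap\cF)\le C_\ell\,c^{-2(\ell-1)}\,\PP(\cA).
\]
Apply this to $\cA=\{1+g(z_1)f(z_1)\le2\delta\}$ and to $\cA=\{\|q^1\|_\eta+|r_1|>M''\}$. By (\ref{hyp}), the first has vanishing probability under $\PP$, and the second has arbitrarily small probability for large $M''$. Since $\eps$ is arbitrary, (\ref{planted}) follows.

\paragraph{Step 5: A large group is impossible.} By (\ref{planted}) and exchangeability, for every fixed $\ell$ and large $n$ there is a realization with $y_ir_i>\delta$ for all $i\in[\ell]$. Let $\phi_0,\phi_1,\dots,\phi_\ell$ be the augmented vectors of $x,z_1,\dots,z_\ell$ from Lemma \ref{lem_loo}, projected orthogonally to those of $S$. Put $v_0=\|\phi_0\|^2$.

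Since $z_i\sim x$, both $|\phi_0^\T\phi_i|/v_0$ and $|\phi_0^\T\phi_i|/\|\phi_i\|^2$ lie in $[t,M]$. The numbers $y_i\phi_0^\T\phi_i$ have a common sign by the choice of $\cN(S,x)$. After replacing $\phi_0$ by $-\phi_0$ if necessary,
\[
y_i\,\phi_0^\T\phi_i\ge t\,v_0,\qquad\|\phi_i\|^2\le Mv_0/t .
\]
In the sample $S_\ell$, let $\alpha_i=(Q\by)_i=Q_{ii}r_i$ and $\bar\alpha=\sum_{i\le\ell}|\alpha_i|$. By Lemma \ref{lem_loo}(b), $y_i\alpha_i\ge\delta/\|\phi_i\|^2>0$, so $v_0\bar\alpha\ge\ell\delta t/M$. The same lemma and the regularity of the $z_i$ give
\[
t^2v_0\bar\alpha^2\le\frac1{v_0}\Big(\phi_0^\T\sum_{i\le\ell}\alpha_i\phi_i\Big)^2\le\Big\|\sum_{i\le\ell}\alpha_i\phi_i\Big\|^2=\sum_{i\le\ell}\alpha_i\big(y_i-f_m(z_i)\big)\le(1+L)\bar\alpha .
\]
Hence $\ell\le(1+L)M/(\delta t^3)$. The right side does not depend on $\ell$, which was arbitrary. This contradiction proves (\ref{no_edges}).

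\paragraph{Step 6: Conclusion.} Take a sample of size $N=m+2$ and let $\eps\in(0,1)$. Choose $M\ge1$ with $\limsup_n\PP\{\|q^1\|_\eta>M\}\le\eps$. Then choose $t$ from (\ref{spread}), with $\eps^2/M^2$ in place of $\eps$. Let $I$ be the set of noisy $i$ such that $\|q^i\|_\eta\le M$ and the weights $(a_{ij})_{j\ne i}$ have $\Xi_t\le\eps^2/M^2$. Then
\[
\EE[N-|I|]/N\le\PP\{X\text{ is not noisy}\}+2\eps+o(1).
\]
Consider the sum of $a_{ij}a_{ji}$ over distinct $i,j\in I$. By the Cauchy--Schwarz inequality, the pairs with $|a_{ij}|\wedge|a_{ji}|<t$ contribute at most $2(N\eps^2/M^2)^{1/2}(NM^2)^{1/2}=2N\eps$. Every other pair has $i\sim j$ and contributes at most $M^2$. By (\ref{no_edges}), the expected number of such pairs is $o(N)$.

Since $n/2\le N\le n$, (\ref{interlace}) gives $\cT_N\le2\cT_n\to0$, and $\tau_n\le2\tau_N$. Proposition \ref{prop_key} now yields, with a universal $C$,
\[
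\limsup_n\tau_n\le C\Big(\limsup_n\PP\{X\text{ is not noisy}\}+\eps\Big).
\]
Let $\eps\to0$ and then $\eta\to0$. By (ii), $\tau_n\to0$.

Finally, pick a realization $(\theta,\beta_0)$ of $(\wh\theta,\wh\beta_0)$ whose conditional excess risk is at most the mean. By Lemma \ref{lem_re}, we may take $\theta\in\cL$. Then $X^\T\theta=Z^\T\beta$ with $\beta=A^\T\theta$. \qed

\subsection{Proof of Theorem \ref{thm_upper}}\label{sec_proof_upper}

Let $\wt\bG$ and $\bG_U$ be the Gram matrices of the $\wt X_i$ and the $U_i$. Their difference has rank at most $K+2|\{i:X_i\notin B\}|$. Hence
\begin{equation}\label{GU}
\EE\|\bG_U-\bI\|_F^2\le n\PP\{X\notin B\}+n^2\tr(\Sigma_U^2)\le n\tau,\qquad \EE\,\nu(\wt\bG-\bI)\le3n\tau .
\end{equation}
At most $4\nu(\wt\bG-\bI)$ eigenvalues of $\wt\bG$ lie below $1/2$. Each other eigenvalue contributes at most $4\lambda^2$ to $n\cT_n$. This proves the bound on $\cT_n$.

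For the variance, let $F$ be the span of $W_1,\dots,W_n$, and define
\[
h=\wt X^\T(\bI+\wt\bX^\T\wt\bX)^{-1}\wt X,\qquad v={\rm dist}^2\big(\wt X,{\rm span}(X_1,\dots,X_n)\big),\qquad \uv=\|P_F^\perp U\|^2 .
\]
The span of the sample lies in $\cL+F$, so $\uv\le v\le h$. Also $\uv\le1$. We show that
\begin{equation}\label{hv}
\EE[1-\uv]\le5\tau,\qquad\EE[1\wedge(h-\uv)]\le27\tau .
\end{equation}

The eigenvectors of $\sum_iU_iU_i^\T$ with eigenvalue at least $1/2$ span a subspace of $F$ whose codimension in $F$ is at most $4\|\bG_U-\bI\|_F^2$. So $P_F\preceq2\sum_iU_iU_i^\T+P'$, where $P'$ is a projection with $\EE[\rank(P')]\le4n\tau$. Therefore
\[
\EE\|P_FU\|^2\le2n\,\tr(\Sigma_U^2)+\sqrt{4n\tau}\,\|\Sigma_U\|_F\le4\tau .
\]
Adding $\PP\{X\notin B\}$ gives the first part of (\ref{hv}).

Next, let $\varphi(u)=u/(1+u)$. By the Sherman--Morrison formula and exchangeability, $(n+1)\EE\varphi(h)=\EE\,\tr\,\varphi(\wt\bG)$, where $\wt\bG$ is now formed from all $n+1$ points. A change of rank one alters $\tr\,\varphi$ by at most one, and $\tr\,\varphi(\bG_U)\le(n+1)/2$ by concavity. Thus $\EE\varphi(h)\le1/2+2\tau$. On the other hand, $\EE\varphi(\uv)\ge\EE[\uv]/2\ge1/2-5\tau/2$. Since
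\[
\varphi(h)-\varphi(\uv)\ge\frac{h-\uv}{2(2+h-\uv)}\ge\frac{1\wedge(h-\uv)}6,
\]
the second part of (\ref{hv}) follows.

Let $(\mu_k,u_k)$ be the eigenpairs of $\wt\bX^\T\wt\bX$ with $\mu_k>0$. If $\lambda+\sigma_n^2(\wt\bX)\ge\gamma$, then
\[
\|a(\wt X)\|^2=\sum_k\frac{\mu_k(u_k^\T\wt X)^2}{(\mu_k+\lambda)^2}\le\frac2\gamma\sum_k\frac{(u_k^\T\wt X)^2}{\mu_k+1}=\frac2\gamma(h-v).
\]
Now apply (\ref{hv}). \qed

\subsection{Proofs of the consequences}\label{sec_proof_cons}

Write $v_n={\rm dist}^2(X,{\rm span}(X_1,\dots,X_n))$. In the notation of the previous proof, $v=v_n/s^2(X)$.

\begin{proof}[Proof of Corollary \ref{cor_speed}]
A decomposition with value $\tau$ at size $n$ has value at most $2\tau$ at size $2n$. Let subscripts indicate the sample size, and set $0/0=0$. Then
\[
1-\frac{v_{2n}}{v_n}\le1-\frac{\uv_{2n}}{\max\{1,h_n\}}\le(1-\uv_{2n})+1\wedge(h_n-\uv_n).
\]
By (\ref{hv}), $\EE[1-v_{2n}/v_n]\le37\tau_n$.

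Suppose that $\sum_k\tau_{2^k}<\infty$. Then, for some $k_0$, the event $\sum_{k\ge k_0}(1-v_{2^{k+1}}/v_{2^k})<1/2$ has positive probability. On this event, $\lim_nv_n\ge v_{2^{k_0}}/2>0$. But $\HH$ is separable, so $v_n\le\min_{i\le n}\|X-X_i\|^2\to0$ almost surely. Hence $\sum_k\tau_{2^k}=\infty$. As $\tau_n\ge\tau_{2^k}/2$ for $2^k\le n<2^{k+1}$, we get $\sum_n\tau_n/n=\infty$. Apply Theorem \ref{thm_lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_inv}]
By Theorem \ref{thm_lower}, it suffices to bound (\ref{BLLT}) by $C\tau$ when $n\ge2$ and some decomposition has value $\tau\le c$. By (\ref{hv}), $\EE[1\wedge|v_n/s^2(X)-1|]\le32\tau$. By invariance, the conditional law of $v_n$ given $X=x$ is the same for all $x$ in the orbit. So $v_n$ is independent of $X$, and we can fix a value $s_0^2>0$ of $v_n$ with
\[
\EE\left[1\wedge|s_0^2/s^2(X)-1|\right]\le32\tau .
\]
We have $\bG/s_0^2=\Omega^{1/2}\wt\bG\Omega^{1/2}$ with $\Omega=\diag(s^2(X_i)/s_0^2)$. Replace by $1$ each entry of $\Omega$ with $|s_0^2/s^2(X_i)-1|>1/2$. This is a change of expected rank at most $Cn\tau$. Afterwards $\|\Omega\|_\op\le2$ and $\EE\|\Omega-\bI\|_F^2\le Cn\tau$. With (\ref{GU}), we obtain $\EE\,\nu(\bG/s_0^2-\bI)\le Cn\tau$.

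Apply the construction of Lemma \ref{lem_pop} to $\xi=X/s_0$. The operator $\Sigma=\EE[XX^\T]$ commutes with the group, so $X^\T\psi(\Sigma)X$ is constant on the orbit for every bounded function $\psi$. By induction, each iterate in (\ref{iteration}) has the form $\bI+c_r\Sigma$. Hence $\cL$ is a leading eigenspace of $\Sigma$, the norm $\|W\|$ is constant, and $B$ has probability zero or one. For small $c$ the probability is one. The value of this decomposition is then $K/n+n/R_K\le C\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_tree}]
{\em The features.} Let $\omega=(\omega_1,\omega_2,\dots)$ have independent coordinates. To draw $\omega_\ell$, choose $J_\ell$ uniformly from $[2^\ell]$, choose $J_\ell'$ uniformly from $[2^{J_\ell}]$, and set $\omega_\ell=(J_\ell,J'_\ell)$. The prefixes of $\omega$ are the vertices of a tree. Let $N_\ell<\infty$ be the number of vertices of depth $1,\dots,\ell$, with $N_0=0$. Attach orthonormal vectors $e_u$ to the vertices, and set
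\[
X=\sum_{\ell\ge1}\rho_\ell^{1/2}e_{(\omega_1,\dots,\omega_\ell)},\qquad\text{where}\quad0<\rho_{\ell+1}\le\rho_\ell/2,\quad 2\rho_\ell\le\min_{k\le N_\ell}\eps_k .
\]
For $N_{\ell-1}<k\le N_\ell$ we have $\lambda_k\le\sum_{j\ge\ell}\rho_j\le\eps_k$. Distinct sequences have linearly independent features, so $\cT_n=0$.

{\em The weights.} Let $u$ be the deepest vertex that the test sequence shares with a training sequence. Let $\ell$ be its depth, and let $\kappa$ be the number of its children that training sequences visit. Assume $\ell\ge1$.

The kernel $X^\T X'$ is the covariance of a Gaussian process that vanishes at the root and has independent increments of variance $\rho_j$ on the edges of depth $j$. The prediction $a(X)^\T\by$ is the conditional mean of this process at $u$, given the values $\by$ at the ends of the training sequences. It is therefore the potential at $u$ in the electrical network formed by those sequences, with resistances $\rho_j$, potential $0$ at the root and potential $Y_i$ at the $i$th end \citep[Chapter 2]{LP16}. In particular, the weights are nonnegative and sum to at most one.

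The potential at $u$ is an average over the branches at $u$, with coefficients proportional to their effective conductances. Each of the $\kappa$ downward branches has conductance between $1/(2\rho_{\ell+1})$ and $1/\rho_{\ell+1}$. The upward branch has conductance at most $1/\rho_{\ell+1}$. So each branch has weight at most $2/\kappa$. It follows that $\|a(X)\|^2\le2/\kappa$, and that the observations with prefix $u$ have total weight at least $1-2/\kappa$. By uniform continuity of $\EE[Y|\omega]$, both remaining claims follow once $\ell\to\infty$ and $\kappa\to\infty$ in probability.

{\em The depth and the branching.} Let $p_j=\prod_{i\le j}2^{-i-J_i}$ be the probability of the test prefix of length $j$, and fix $L\ge2$. Conditioning on $J_1,\dots,J_{j-1}$ gives
\[
\PP\{1/L\le np_j\le L\}\le(2\log_2L+1)2^{-j}.
\]
For fixed $j$, this probability is zero when $n$ is large. By dominated convergence, with probability tending to one there is an index $j$ with $np_j>L$ and $np_{j+1}<1/L$. This index tends to infinity with $n$.

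Given the test sequence, with probability at least $1-5/L$ no training sequence shares its first $j+1$ symbols and at least $L/2$ share its first $j$ symbols. Every value of $\omega_{j+1}$ has probability at most $2^{-j}$, so the first $\lceil L/2\rceil$ of these sequences visit distinct children with probability tending to one. Then $\ell=j$ and $\kappa\ge L/2$. Let $L\to\infty$.
\end{proof}

\section{Auxiliary lemmas}\label{sec_aux}

\begin{lemma}\label{lem_nu}
We have $\nu(M)=\min_L\{\rank(L)+\|M-L\|_F^2\}$. Moreover:
\begin{itemize}
\item[\rm(a)] $\nu(M+L)\le\nu(M)+\rank(L)$, and $\nu(M+M')\le2\nu(M)+2\nu(M')$.
\item[\rm(b)] $\nu(M_1MM_2)\le\max\{1,\|M_1\|_\op^2\|M_2\|_\op^2\}\,\nu(M)$.
\item[\rm(c)] If $M$ is positive definite, then $\nu(M^{-1}-\bI)\le4\nu(M-\bI)$ and
\[
\sum_i\big(1-(M^{-1})_{ii}\big)_+^2\le\nu(M-\bI).
\]
\end{itemize}
\end{lemma}
\begin{proof}
The formula follows from the Eckart--Young theorem, and it implies (a) and (b). For $u>0$ we have $1\wedge|1/u-1|\le2(1\wedge|u-1|)$ and $(1-1/u)_+\le1\wedge|u-1|$. The first inequality gives the first part of (c). For the second part, $x\mapsto(1-x)_+^2$ is convex, so its sum over the diagonal of $M^{-1}$ is at most its sum over the eigenvalues of $M^{-1}$.
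\end{proof}

\begin{lemma}\label{lem_loo}
Let $\lambda>0$, so that $\bG+\lambda\bI$ is the Gram matrix of the linearly independent augmented vectors $\bar X_i=(X_i,\lambda^{1/2}e_i)$.
\begin{itemize}
\item[\rm(a)] The projection of $\bar X_i$ onto the span of the other augmented vectors is $\sum_{j\ne i}a_{ij}\bar X_j$, and $(a_{ij})_{j\ne i}$ equals $a(X_i)$ for the fit without observation $i$.
\item[\rm(b)] Let $J$ be a set of indices. For $i\in J$, let $\phi_i$ be the component of $\bar X_i$ orthogonal to $\{\bar X_j:j\notin J\}$. Let $f$ be the score fitted to the observations outside $J$, and let $\alpha=Q\by$. Then, for $i\in J$,
\[
Q_{ii}\ge\frac1{\|\phi_i\|^2},\qquad\sum_{j\in J}(\phi_i^\T\phi_j)\alpha_j=Y_i-f(X_i).
\]
If $J=\{i,j\}$, then $a_{ij}=\phi_i^\T\phi_j/\|\phi_j\|^2$.
\item[\rm(c)] For $i\ne j$,
\begin{gather}
q^i=q^{i\setminus j}-a_{ij}q^{j\setminus i},\qquad r_i=r_{i\setminus j}-a_{ij}r_{j\setminus i},\label{id1}\\
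(1-a_{ij}a_{ji})\,r_{i\setminus j}=r_i+a_{ij}r_j .\label{id2}
\end{gather}
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the block inversion formula, by which $Q_{JJ}$ is the inverse of the Gram matrix of $(\phi_i)_{i\in J}$. For (c), take $J=\{i,j\}$. The component of $\bar X_i$ orthogonal to all other vectors is $\phi_i-a_{ij}\phi_j$. In the basis $(\bar X_l)$, this component, $\phi_i$ and $\phi_j$ have the coefficient vectors $q^i$, $q^{i\setminus j}$ and $q^{j\setminus i}$. This gives (\ref{id1}). Combining it with the identity in which $i$ and $j$ are exchanged gives (\ref{id2}).
\end{proof}

\end{document}
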